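# A Skewness Barrier for the Standardized Approximation of the p-value Adjusted Rand Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Klede et al. approximate their p-value adjusted Rand Index ($\mathrm{PMI}_2$) by the normal CDF of the standardized index and leave the analysis of the error open. We bound the mean absolute error under random permutation for arbitrary cluster sizes, and we prove a matching lower bound for a broad class of sizes. Let the number of points $N$ be large, let no cluster hold more than $N/4$ points, and let neither clustering consist of singletons only. Suppose that one clustering is balanced, or that neither has strongly left-skewed cluster sizes. Then the skewness $\gamma$ of the Rand Index is positive, and the error is within absolute constant factors of $\min\{\gamma,1/\gamma\}$. For balanced clusterings with $4\le k_A,k_B\le N/2$ clusters, the error has order $1/\sqrt{k_Ak_B}+\sqrt{k_Ak_B}/N$. For uniformly random clusterings, on which the approximation was validated, it has order $1/\log N$ with high probability.

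## 1 Introduction

Clustering comparison measures are commonly corrected for chance by centering [10] or standardizing [18] them under random permutation of the points. Klede et al. [11] instead use the permutation p-value, which for the Rand Index gives the $\mathrm{PMI}_2$. Their fast approximation of it is $\Phi(\mathrm{SMI}_2)$, where $\mathrm{SMI}_2$ is the standardized Rand Index and $\Phi$ is the normal CDF. They observe that the two agree increasingly well on uniformly random clusterings as $N$ grows, and they leave a theoretical error analysis to future work.

The Rand Index is a double-indexed permutation statistic [13], and several regimes of its distribution have been studied. The Berry–Esseen bounds of Zhao et al. [20] and Barbour and Chen [2] are effective when its linear part dominates, but this part vanishes whenever one clustering is balanced. Liu et al. [12] prove moderate deviation results that allow a vanishing linear part, under boundedness conditions. Non-normal limits are classical [14]: for two balanced clusterings, the index is an affine function of Pearson's chi-square statistic. For small clusters, the Poisson approximation of Angel et al. [1, Theorem 1.10] applies, and Fang [6] gives a Wasserstein bound when one clustering has independent uniform labels. To our knowledge, no two-sided estimate covers these regimes and the transitions between them.

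This work gives such an estimate. We define a quantity $\delta$ from the cluster sizes and show that the mean absolute error is always $O(\delta)$ (Theorem 4.4). Under the conditions in the abstract, which Definition 2.3 makes precise, $\delta$ has the order of the skewness $\gamma$ and the error has order $\min\{\gamma,1/\gamma\}$ (Theorem 5.3). The constants do not depend on the numbers or sizes of the clusters. The lower bound is not a consequence of discreteness alone, because the $\mathrm{PMI}_2$ gives ties weight one half and is only evaluated at attainable values.

Two-sided estimates in terms of low moments are known for independent sums [7] and for Gaussian chaos [15, 16], and they are the model for our statement. Our upper bound follows the idea of second-order Poincaré inequalities [3]. The added ingredient is a weighted estimate for random transpositions, which keeps the bound sharp for very unequal cluster sizes. A localized version of the same bound then gives the lower bound.

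## 2 The standardized approximation and its error

Let $A,B$ be clusterings of $\{1,\dots,N\}$ with $k_A,k_B$ clusters. Set $a_{uv}=1$ if $u\ne v$ share a cluster of $A$ and $a_{uv}=0$ otherwise. Define $b_{uv}$ likewise. For a uniform permutation $\sigma\in S_N$, the number of pairs joined by both $\sigma(A)$ and $B$ is
$$X=\sum_{u<v}a_{uv}\,b_{\sigma u,\sigma v}.$$
Let $\lambda=\mathbb EX$ and $s^2=\operatorname{Var}X$, and assume $s>0$. Put $W=(X-\lambda)/s$ and $\gamma=\mathbb EW^3$.

For fixed cluster sizes, the Rand Index is an increasing affine function of $X$. The measures of [11] are therefore
$$\mathrm{SMI}_2(\sigma(A),B)=W,\qquad \mathrm{PMI}_2(\sigma(A),B)=P:=\Pr(W'<W\mid W)+\tfrac12\Pr(W'=W\mid W),$$
where $W'$ is an independent copy of $W$.

**Definition 2.1** (Approximation error). The error of the standardized approximation is $\varepsilon=\mathbb E|P-\Phi(W)|$.

The error depends only on the cluster sizes. We write $\langle x\rangle=N^{-1}\sum_ux_u$ for an average over points.

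**Definition 2.2** (Size statistics). Let $\alpha_u=\sum_va_{uv}$ be the size of the cluster of $u$ minus one, and put
$$\bar\alpha=\langle\alpha\rangle,\qquad \hat\alpha_u=\alpha_u-\bar\alpha,\qquad V_A=\langle\hat\alpha^2\rangle,\qquad J_A=\langle(\alpha+\bar\alpha)\hat\alpha^2\rangle .$$
Define $\beta,\bar\beta,\hat\beta,V_B,J_B$ from $B$ in the same way, and set
$$K=\bar\alpha\bar\beta+\frac{\langle\alpha^2\rangle\langle\beta^2\rangle}{N},\qquad J=\frac{J_AJ_B}{N^2},\qquad \delta=\frac{K+J}{s^3}.$$

**Definition 2.3** (Classes of clusterings). A clustering $A$ is

- *balanced* if all its clusters have the same size;
- *admissible* if its largest cluster has at least $2$ and at most $N/4$ points;
- *regular* if $\langle\hat\alpha^3\rangle\ge-\frac23\bar\alpha V_A$, or equivalently $\langle\alpha\hat\alpha^2\rangle\ge\frac13\bar\alpha V_A$.

Regularity excludes only a strong left skew. It holds whenever $\langle\hat\alpha^3\rangle\ge0$, however unequal the sizes are. It also holds whenever $\alpha_{\max}\le3\alpha_{\min}$.

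Throughout, $N$ exceeds a sufficiently large absolute constant. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise.

## 3 The Rand Index under random permutation

### 3.1 Variance and skewness

We use the standard decomposition into a linear and a degenerate part [2, 20]. Put
$$p=\frac{\bar\alpha}{N-1},\qquad g_u=\frac p2+\frac{\hat\alpha_u}{N-2},\qquad M_{uv}=a_{uv}-g_u-g_v\ \ (u\neq v),\qquad M_{uu}=0.$$
The matrix $M$ is symmetric with zero row sums. Let $H$ be the corresponding matrix for $B$. Substitution gives
$$X-\lambda=L+Q,\qquad L=\frac1{N-2}\sum_u\hat\alpha_u\hat\beta_{\sigma u},\qquad Q=\sum_{u<v}M_{uv}H_{\sigma u,\sigma v}.$$

**Proposition 3.1.** If $A,B$ are admissible, then
$$s^2\asymp\bar\alpha\bar\beta+\frac{V_AV_B}{N},\qquad \frac{\alpha_{\max}\beta_{\max}}{N}\lesssim s,\qquad \frac1s+\frac1{\sqrt N}\lesssim\delta\lesssim1+\frac1s .$$
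If also $s\le1$, then $\lambda\asymp s^2$.

**Proposition 3.2.** There is an absolute constant $c_0>0$ with the following property. If $A,B$ are admissible, and either both are regular or $J\le c_0K$, then $\gamma\gtrsim\delta$.

Both proofs are in Appendix A.

### 3.2 Random transpositions

We identify a transposition $\tau=(uv)$ with the pair $\{u,v\}$ and write $\sigma(\tau)=\{\sigma u,\sigma v\}$. For a function $F$ on $S_N$, let
$$D_\tau F(\sigma)=F(\sigma\tau)-F(\sigma),\qquad \Delta=-\sum_\tau D_\tau .$$
Then
$$\mathbb E[F\,\Delta F']=\tfrac12\sum_\tau\mathbb E[D_\tau F\,D_\tau F'].\tag{1}$$
On functions of mean zero, the smallest eigenvalue of $\Delta$ is $N$ [5]. Moreover, $\Delta$ commutes with every $D_\tau$, because the transpositions form a conjugacy class.

Since $\hat\beta$ and the rows of $H$ sum to zero, we have $\Delta\hat\beta_{\sigma u}=N\hat\beta_{\sigma u}$ and $\Delta H_{\sigma u,\sigma v}=2(N-1)H_{\sigma u,\sigma v}$. Hence
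$$G=\frac LN+\frac{Q}{2(N-1)}\qquad\text{satisfies}\qquad\Delta G=X-\lambda .$$
With $d_\tau=|D_\tau L|+|D_\tau Q|$, we have $|D_\tau X|\le d_\tau$ and $|D_\tau G|\le d_\tau/N$.

For a function $x$ on the points, put $x[\tau]=x_u+x_v+\langle x\rangle$. Our weights are
$$\mu_\tau=\frac{\alpha[\tau]\,\beta[\sigma(\tau)]}{N},\qquad w_\tau=1+\mu_\tau,\qquad \ell_\tau=\frac{\hat\alpha^2[\tau]\,\hat\beta^2[\sigma(\tau)]}{N^2},$$
where $\hat\alpha^2[\tau]=\hat\alpha_u^2+\hat\alpha_v^2+V_A$. These weights and $d_\tau$ are unchanged when $\sigma$ is replaced by $\sigma\tau$.

We write $\overline{\mathbb E}$ for the expectation over $\sigma$ and an independent uniform $\tau$. Under it, $\tau$ and $\sigma(\tau)$ are independent uniform pairs. Conditioning on $\mathcal F_\tau$ means conditioning on $\sigma u$ and $\sigma v$.

**Lemma 3.3.** For $i,j\in\tau$, let $n_{ij}=\sum_{t\notin\tau}a_{it}b_{\sigma j,\sigma t}$ and $\mu_{ij}=\mathbb E[n_{ij}\mid\mathcal F_\tau]$.

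(a) $D_\tau Q$ is a signed sum of the four variables $n_{ij}-\mu_{ij}$. Also $\mu_{ij}\lesssim\mu_\tau$ and $(D_\tau L)^2\lesssim\ell_\tau$.

(b) For every transposition $\rho$ disjoint from $\tau$,
$$\mathbb E[(D_\tau Q)^2\mid\mathcal F_\tau]\lesssim\mu_\tau,\qquad \mathbb E[(D_\tau Q)^4\mid\mathcal F_\tau]\lesssim\mu_\tau w_\tau,\qquad \mathbb E[(n_{ij}-\mu_{ij})^4\mid\mathcal F_\tau,\mathcal F_\rho]\lesssim w_\tau^2 .$$

(c) Each of $w_\tau(\mu_\tau+\ell_\tau)$, $\ell_\tau^2/w_\tau$, $w_\tau d_\tau^2$ and $d_\tau^4/w_\tau$ has $\overline{\mathbb E}$-expectation $O((K+J)/N)$.

*Proof of Lemma 3.3.* (a) We have $D_\tau X=n_{uv}+n_{vu}-n_{uu}-n_{vv}$. Given $\mathcal F_\tau$, each $n_{ij}$ is hypergeometric with mean
$$\mu_{ij}=\frac{(\alpha_i-a_{uv})(\beta_{\sigma j}-b_{\sigma u,\sigma v})}{N-2}.$$
Therefore $\mathbb E[D_\tau X\mid\mathcal F_\tau]=-(\hat\alpha_u-\hat\alpha_v)(\hat\beta_{\sigma u}-\hat\beta_{\sigma v})/(N-2)=D_\tau L$, which gives (a).

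(b) A hypergeometric variable is dominated in convex order by the corresponding binomial [9, Theorem 4]. If its mean is $\mu$, its variance is thus at most $\mu$ and its fourth central moment is at most $\mu+3\mu^2$. This gives the first two bounds. After further conditioning on $\mathcal F_\rho$, the count $n_{ij}$ is a constant in $\{0,1,2\}$ plus a hypergeometric variable with mean $\mu_{ij}+O(1)$. This gives the third.

(c) By the independence of $\tau$ and $\sigma(\tau)$,
$$N\,\overline{\mathbb E}[\mu_\tau+\mu_\tau^2+\ell_\tau]\lesssim K,\qquad N\,\overline{\mathbb E}[\mu_\tau\ell_\tau]\lesssim J .$$
Next, $|\hat\alpha_u|\le\alpha_u+\bar\alpha$, and Cauchy–Schwarz gives
$$V_A^2=\langle\alpha\hat\alpha\rangle^2\le\bar\alpha J_A.\tag{2}$$
So the average of $(\hat\alpha^2[\tau])^2/\alpha[\tau]$ is $O(J_A)$, and likewise for $B$. Hence $\overline{\mathbb E}[\ell_\tau^2/w_\tau]\le\overline{\mathbb E}[\ell_\tau^2/\mu_\tau]\lesssim J/N$. The two bounds involving $d_\tau$ now follow from (a) and (b). □

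## 4 Upper bound

This section makes no assumption on the cluster sizes beyond $s>0$.

### 4.1 Weighted estimates

We first show that the spectral gap bound survives weighting by $w_\tau$.

**Lemma 4.1.** Fix $\tau$. If $\mathbb EF=0$, then $\mathbb E[w_\tau(\Delta^{-1}F)^2]\le 9N^{-2}\,\mathbb E[w_\tau F^2]$.

*Proof of Lemma 4.1.* Write $w=w_\tau$, $h=\Delta^{-1}F$ and $\|h\|_w^2=\mathbb E[wh^2]$. The function $w-\mathbb Ew$ is a multiple of $\hat\beta_{\sigma u}+\hat\beta_{\sigma v}$, so $\Delta w=N(w-\mathbb Ew)$. Also $\mathbb Ew\le3w$ pointwise, because $\beta[\sigma(\tau)]$ is at least $\bar\beta$ and has mean $3\bar\beta$.

Since $2h\Delta h-\Delta(h^2)=\sum_\rho(D_\rho h)^2\ge0$,
$$2\|h\|_w\|F\|_w\ \ge\ \mathbb E[w\,\Delta(h^2)]\ =\ N\|h\|_w^2-N\,\mathbb Ew\;\mathbb Eh^2 .$$
The spectral gap gives $\mathbb Ew\,\mathbb Eh^2\le N^{-2}\,\mathbb Ew\,\mathbb EF^2\le3N^{-2}\|F\|_w^2$. For $F\neq0$, the ratio $y=N\|h\|_w/\|F\|_w$ therefore satisfies $y^2\le2y+3$, so $y\le3$. □

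Let $\Gamma=\frac12\sum_\rho D_\rho G\,D_\rho X$. By (1), $\mathbb E\Gamma=s^2$. The next lemma controls the fluctuations of $\Gamma$.

**Lemma 4.2.** $\overline{\mathbb E}[(D_\tau\Gamma)^2/w_\tau]\lesssim(K+J)/N$.

*Proof of Lemma 4.2.* For $t\notin\tau$, put $e_t=a_{ut}+a_{vt}$ and $e'_t=b_{\sigma u,\sigma t}+b_{\sigma v,\sigma t}$. If $\rho=(tz)$ is disjoint from $\tau$, then $D_\tau D_\rho L=0$ and
$$D_\tau D_\rho X=(a_{ut}-a_{vt}-a_{uz}+a_{vz})(b_{\sigma u,\sigma t}-b_{\sigma v,\sigma t}-b_{\sigma u,\sigma z}+b_{\sigma v,\sigma z}).$$
Thus $|D_\tau D_\rho X|$ and $N|D_\tau D_\rho G|$ are at most $c_\rho:=(e_t+e_z)(e'_t+e'_z)$, which is unchanged under $\sigma\mapsto\sigma\tau$. It follows that $|D_\tau\Gamma|$ is at most the average of $I_1+I_2$ at $\sigma$ and at $\sigma\tau$, where
$$I_1=\frac1N\sum_{\rho\cap\tau\ne\emptyset}d_\rho^2,\qquad I_2=\frac1N\sum_{\rho\cap\tau=\emptyset}c_\rho d_\rho .$$
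It suffices to bound $\overline{\mathbb E}[I_1^2/w_\tau]$ and $\overline{\mathbb E}[I_2^2/w_\tau]$.

*Case 1. Overlapping transpositions.* The sum $I_1$ has $2N-3$ terms. By Jensen's inequality and $w_\tau\ge1$, the terms $(D_\rho Q)^2$ contribute $O(\overline{\mathbb E}(D_\tau Q)^4)=O((K+J)/N)$. The formula for $D_\rho L$ gives
$$\frac1N\sum_{\rho\cap\tau\ne\emptyset}(D_\rho L)^2\lesssim\ell_\tau+\Xi,\qquad \Xi=\frac1{N^3}\sum_t\hat\alpha_t^2\hat\beta_{\sigma t}^2 .$$
Lemma 3.3(c) handles $\ell_\tau$. For $\Xi$, expand the square and use $w_\tau\ge\max\{1,\bar\alpha\bar\beta/N\}$ to get
$$\overline{\mathbb E}\,\frac{\Xi^2}{w_\tau}\lesssim\frac{V_A^2V_B^2}{N^3\bar\alpha\bar\beta}+\frac{\langle\hat\alpha^4\rangle\langle\hat\beta^4\rangle}{N^5}\le\frac{2J}N .$$
The last step uses (2) and $\langle\hat\alpha^4\rangle\le NJ_A$.

*Case 2. Disjoint transpositions.* All sums over $\rho$ in this case run over transpositions disjoint from $\tau$. Let $m=N^{-1}\sum_\rho c_\rho$. Expanding $c_\rho$ shows that $m\le\sum_{i,j\in\tau}n_{ij}+\mu_\tau$.

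Conditionally on $\mathcal F_\tau$ and $\mathcal F_\rho$, Lemma 3.3 bounds the expectation of $m^2$ by $O(w_\tau^2)$ and that of $d_\rho^4$ by $O(w_\rho^2+\ell_\rho^2)$. This conditioning also determines $c_\rho$. Since $I_2^2\le mN^{-1}\sum_\rho c_\rho d_\rho^2$, Cauchy–Schwarz gives
$$\mathbb E[I_2^2\mid\mathcal F_\tau]\lesssim w_\tau\,\mathbb E\Big[\frac1N\sum_\rho c_\rho(w_\rho+\ell_\rho)\Bigm|\mathcal F_\tau\Big].\tag{3}$$

Let $x\ge0$ be constant on the clusters of $A$. If $e_t\ne0$, then $x_t\in\{x_u,x_v\}$, so
$$\sum_{\rho=(tz)}(e_t+e_z)\,x[\rho]\le N\sum_te_t(x_t+2\langle x\rangle)\le2N\alpha[\tau]\,x[\tau].$$
The analogous bound holds for $y\geq 0$ constant on the clusters of $B$. Given $\mathcal F_\tau$, each $\sigma(\rho)$ is uniform among the $\binom{N-2}2$ remaining pairs. Hence
$$\mathbb E\Big[\frac1N\sum_\rho c_\rho\,x[\rho]\,y[\sigma(\rho)]\Bigm|\mathcal F_\tau\Big]\lesssim\mu_\tau\,x[\tau]\,y[\sigma(\tau)].$$
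Apply this to (3) with $(x,y)=(1,1)$, $(\alpha,\beta)$ and $(\hat\alpha^2,\hat\beta^2)$. We obtain
$$\mathbb E[I_2^2/w_\tau\mid\mathcal F_\tau]\lesssim\mu_\tau(w_\tau+\ell_\tau)\le w_\tau(\mu_\tau+\ell_\tau),$$
and Lemma 3.3(c) completes the proof. □

### 4.2 Proof of the upper bound

For a function $f$ with Lipschitz derivative, put $\mathcal S(f)=\mathbb E[Wf(W)-f'(W)]$. Let $\omega_\tau$ be the Lipschitz constant of $f'$ on the interval between $W(\sigma)$ and $W(\sigma\tau)$.

**Lemma 4.3.** We have
$$|\mathcal S(f)|\lesssim\frac{\sqrt{K+J}}{s^3}\Big(N\,\overline{\mathbb E}[w_\tau d_\tau^2\omega_\tau^2]\Big)^{1/2}\lesssim\delta\operatorname{Lip}(f').$$
In particular, $|\gamma|\lesssim\delta$ and $\mathbb E|W|^3\lesssim1+\delta$.

*Proof of Lemma 4.3.* By (1), $\mathbb E[Wf(W)]=\frac1{2s}\sum_\tau\mathbb E[D_\tau G\,D_\tau f(W)]$. Taylor's theorem then gives
$$\mathcal S(f)=\frac{\operatorname{Cov}(\Gamma,f'(W))}{s^2}+O\Big(\frac N{s^3}\,\overline{\mathbb E}[d_\tau^3\omega_\tau]\Big).$$
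Using (1) again, and commuting $\Delta^{-1}$ with $D_\tau$,
$$\operatorname{Cov}(\Gamma,f'(W))=\tfrac12\sum_\tau\mathbb E\big[D_\tau\Gamma\cdot\Delta^{-1}D_\tau f'(W)\big].$$
The function $D_\tau f'(W)$ has mean zero and absolute value at most $\omega_\tau d_\tau/s$. Cauchy–Schwarz with weight $w_\tau$ and Lemma 4.1 yield
$$|\mathcal S(f)|\lesssim\frac N{s^3}\Big(\overline{\mathbb E}\,\frac{(D_\tau\Gamma)^2+d_\tau^4}{w_\tau}\Big)^{1/2}\Big(\overline{\mathbb E}[w_\tau d_\tau^2\omega_\tau^2]\Big)^{1/2}.$$
Now apply Lemmas 3.3(c) and 4.2. The last two claims follow from $f(x)=x^2$ and $f(x)=x|x|$. □

Let $U$ be uniform on $(0,1)$, coupled so that $W$ is a nondecreasing function of $U$. Given $W=x$, the variable $U$ is uniform between $\Pr(W<x)$ and $\Pr(W\le x)$. Thus $P=\mathbb E[U\mid W]$.

**Theorem 4.4.** For all clusterings with $s>0$,
$$\varepsilon\le\mathbb E|U-\Phi(W)|\lesssim\delta .$$

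*Proof of Theorem 4.4.* The first inequality is Jensen's. The monotone coupling is optimal, so $\mathbb E|\Phi^{-1}(U)-W|$ is the Wasserstein distance from $W$ to the standard normal law. By Stein's method, this distance is at most the supremum of $|\mathcal S(f)|$ over $\operatorname{Lip}(f')\le2$ [4, Lemma 2.4]. Lemma 4.3 bounds the supremum by $O(\delta)$, and $\Phi$ is Lipschitz. □

## 5 Lower bound

### 5.1 Localization

In general, a third moment can be produced by rare extreme values that hardly affect $\varepsilon$. We first limit the contribution of such values.

**Lemma 5.1.** Let $A,B$ be admissible, $s\ge s_0>0$ and $T\ge1$. If $f'$ is constant on $[-T,T]$, then
$$|\mathcal S(f)|\le C(s_0)\,T^{-1/4}\,\delta\operatorname{Lip}(f').$$

*Proof of Lemma 5.1.* Constants in this proof may depend on $s_0$. Let $E=\{|W|>T\}$. We claim that for any consistent prescription of $r\le3$ values of $\sigma$,
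$$\Pr(E\mid\sigma u_1=x_1,\dots,\sigma u_r=x_r)\lesssim1/T.\tag{4}$$

Start from a uniform $\sigma$. For $i=1,\dots,r$, exchange the images of $u_i$ and of the current preimage of $x_i$. The resulting permutation $\sigma'$ has the conditional law in (4). It agrees with $\sigma$ outside the set $S=\{u_i,\sigma^{-1}x_i:i\le r\}$, which has at most six points.

Given $S$ and $\sigma|_S$, the remainder of $\sigma$ is a uniform bijection. Pairs with exactly one point in $S$ therefore contribute at most $6\alpha_{\max}\beta_{\max}/(N-6)$ in expectation to each of $X(\sigma)$ and $X(\sigma')$. There are at most $15$ pairs inside $S$. By Proposition 3.1, $\mathbb E|X(\sigma')-X(\sigma)|\lesssim1+s\lesssim s$. Hence $\mathbb E|W(\sigma')|\lesssim1$, and Markov's inequality gives (4).

Next, let $n=n_{ij}$ be one of the counts in Lemma 3.3, with conditional mean $\mu=\mu_{ij}$. We show that
$$\mathbb E[(n-\mu)^2\mathbf 1_E\mid\mathcal F_\tau]\lesssim\mu T^{-1/2}.\tag{5}$$
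For $\mu\ge1$, this follows from Cauchy–Schwarz, (4), and the fourth moment bound $\mu+3\mu^2$.

For $\mu<1$, use $(n-\mu)^2\le n^2+\mu^2$. The term $\mu^2$ is handled by (4). Writing $n$ as a sum of indicators $\mathbf 1\{\sigma t=x\}$ gives
$$\mathbb E[n^2\mathbf 1_E\mid\mathcal F_\tau]=\sum_{(t,x)}\Pr(\sigma t=x\mid\mathcal F_\tau)\;\mathbb E[n\mathbf 1_E\mid\mathcal F_\tau,\ \sigma t=x].$$
The probabilities sum to $\mu$. Under each further conditioning, $n-1$ is hypergeometric with mean at most $2$. Cauchy–Schwarz and (4) bound each conditional expectation on the right by $O(T^{-1/2})$, which proves (5).

Together, (4), (5) and Lemma 3.3 give
$$\overline{\mathbb E}[w_\tau d_\tau^2\mathbf 1_E]\lesssim T^{-1/2}\,\overline{\mathbb E}[w_\tau(\mu_\tau+\ell_\tau)]\lesssim T^{-1/2}(K+J)/N .$$
Finally, $\omega_\tau=0$ unless $\sigma\in E$ or $\sigma\tau\in E$, and $w_\tau d_\tau^2$ has the same value at both permutations. The first bound of Lemma 4.3 now gives the claim. □

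### 5.2 Proof of the lower bound

The next lemma turns skewness into approximation error while accounting for ties.

**Lemma 5.2.** For all $\eta,s_0>0$ there is a constant $C(\eta,s_0)$ such that admissible clusterings with $s\ge s_0$ satisfy
$$|\gamma|\le\eta\delta+C(\eta,s_0)\,\varepsilon .$$

*Proof of Lemma 5.2.* Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $f_T(x)=x^2\chi(x/T)$. The function $x^2-f_T(x)$ vanishes on $[-T,T]$, and its second derivative is bounded independently of $T$. Since $\gamma=\mathcal S(x^2)$, Lemma 5.1 lets us fix $T=T(\eta,s_0)$ such that
$$|\gamma-\mathcal S(f_T)|\le\eta\delta/2 .$$

Define $\psi$ on $(0,1)$ by $\psi(\Phi(x))=xf_T(x)-f_T'(x)$. It is smooth with compact support, and $\mathbb E\psi(U)=0$ by Gaussian integration by parts. We compare $\mathcal S(f_T)=\mathbb E\psi(\Phi(W))$ first with $\mathbb E\psi(P)$ and then with $\mathbb E\psi(U)$. In the second comparison the linear Taylor term vanishes, because $P=\mathbb E[U\mid W]$. Hence
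$$|\gamma|\le\eta\delta/2+C_T(\varepsilon+\Omega),\qquad\Omega=\mathbb E(U-P)^2=\tfrac1{12}\sum_ip_i^3,\tag{6}$$
where the $p_i$ are the masses of the atoms of $W$. We bound $\Omega$ in two ways.

*Case 1. Small $\delta$.* As $P$ is also the conditional median of $U$, Theorem 4.4 gives
$$\tfrac14\sum_ip_i^2=\mathbb E|U-P|\le\mathbb E|U-\Phi(W)|\lesssim\delta .$$
Thus $\Omega\lesssim\delta^{3/2}$. So there is $\delta_0=\delta_0(\eta,s_0)>0$ such that $C_T\Omega\le\eta\delta/2$ whenever $\delta\le\delta_0$, and (6) gives the claim.

*Case 2. $\delta>\delta_0$.* The function $q=(\Phi^{-1})^2$ is strongly convex, since
$$q''(\Phi(x))=\frac{2(1+x^2)}{\Phi'(x)^2}\ge4\pi .$$
Therefore $1=\mathbb Eq(U)\ge\mathbb Eq(P)+2\pi\Omega$. For $R\geq 1$, the function $\min\{q,R^2\}$ is Lipschitz with some constant $C_R$, so
$$\mathbb Eq(P)\ge\mathbb E\min\{W^2,R^2\}-C_R\,\varepsilon\ge1-\frac{\mathbb E|W|^3}R-C_R\,\varepsilon .$$
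By Lemma 4.3, $\Omega\lesssim(1+\delta_0^{-1})\delta/R+C_R\,\varepsilon$. Choose $R=R(\eta,s_0)$ so large that the first term contributes at most $\eta\delta/2$ to (6). □

We can now determine the order of the error.

**Theorem 5.3.** Let $A,B$ be admissible. Suppose that both are regular, or that $J\le c_0K$. The latter holds in particular if one of them is balanced. Then $\gamma\asymp\delta$ and
$$\mathbb E\big|\mathrm{PMI}_2-\Phi(\mathrm{SMI}_2)\big|\ \asymp\ \min\{\gamma,1/\gamma\}.$$
If in addition $s\ge1$, then $\varepsilon\asymp\delta\gtrsim1/s+1/\sqrt N$.

*Proof of Theorem 5.3.* A balanced clustering gives $J=0$. Proposition 3.2 and Lemma 4.3 give $\gamma\asymp\delta$.

*Case 1. Small variance.* For $s\le1$, Proposition 3.1 gives $\lambda\asymp s^2$ and $\delta\asymp1/s$. Since $X$ is a nonnegative integer, $\Pr(X\ne0)\le\lambda$. On the event $X=0$,
$$P=\tfrac12-O(s^2),\qquad \tfrac12-\Phi(W)=\tfrac12-\Phi(-\lambda/s)\asymp s .$$
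So there is an absolute constant $s_0\in(0,1)$ such that $\varepsilon\asymp s\asymp\min\{\delta,1/\delta\}$ for $s<s_0$.

*Case 2. $s\ge s_0$.* Here $\delta\lesssim1$, so $\min\{\delta,1/\delta\}\asymp\delta$. Apply Lemma 5.2 with an absolute constant $\eta$ so small that $\eta\delta\le\gamma/2$. This gives $\varepsilon\gtrsim\delta$, and Theorem 4.4 gives the reverse bound. The last inequality of the theorem is part of Proposition 3.1. □

## 6 Error rates on the synthetic benchmarks

### 6.1 Clusters of comparable size

**Corollary 6.1.** Let $A,B$ be admissible with $\alpha_{\max}\le3\alpha_{\min}$ and $\beta_{\max}\le3\beta_{\min}$.

(a) If one of them is balanced, then
$$\varepsilon\asymp\frac1{\sqrt{k_Ak_B}}+\frac{\sqrt{k_Ak_B}}N .$$

(b) If $V_A\ge c\bar\alpha^2$ and $V_B\ge c\bar\beta^2$ for some $c>0$, then, with constants depending on $c$,
$$\varepsilon\asymp\frac1{\sqrt N}+\frac{\sqrt{k_Ak_B}}N .$$

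*Proof of Corollary 6.1.* Both clusterings are regular and have no singletons, so $s\gtrsim1$ and $\varepsilon\asymp\delta$. Put $\nu=N/(k_Ak_B)$. Then $\bar\alpha\bar\beta\asymp N\nu$, $K\asymp(1+\nu)\bar\alpha\bar\beta$ and $J\asymp \nu V_AV_B/N$. Since also $V_AV_B/N\le K$, Proposition 3.1 gives $\delta\asymp(1+\nu)/s$. Finally, $s^2\asymp N\nu$ in (a) and $s^2\asymp N\nu(1+\nu)$ in (b). □

The selection experiment in [11, Figure 1] has a balanced reference with ten clusters. For each of its values $k_B\ge6$, part (a) applies with probability tending to one as $N$ grows. In that model the error does not tend to zero.

### 6.2 Uniformly random clusterings

The accuracy experiment in [11, Figure 2c] draws both clusterings uniformly from all partitions. Given their cluster sizes, the expected absolute error in that experiment, measured against the exact $\mathrm{PMI}_2$, is $\varepsilon$.

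**Corollary 6.2.** For independent uniform partitions $A,B$, we have $\varepsilon\asymp1/\log N$ with probability tending to one.

*Proof of Corollary 6.2.* With probability tending to one, a uniform partition has $O(N/\log N)$ clusters [8], all of size $O(\log N)$ [19, Chapter 4]. Since $\bar\alpha+1\ge N/k_A$, we get $\bar\alpha\asymp\alpha_{\max}\asymp\log N$, and likewise for $B$. Hence $K\asymp s^2\asymp\log^2N$ and $J\lesssim N^{-2}\log^6N$. Theorem 5.3 applies with $\delta\asymp1/\log N$. □

The scale $\log^2N$ of the number of common pairs is due to Pittel [17]. This sparse case is also accessible by Poisson approximation [1].

## 7 Conclusion and outlook

Table 1 collects the rates. Under the hypotheses of Theorem 5.3, the skewness alone determines the order of the error, so no sharper analysis of $\Phi(\mathrm{SMI}_2)$ can gain more than a constant factor. By comparison, a Monte Carlo estimate from $n$ random permutations has mean absolute error $O(n^{-1/2})$. On uniformly random clusterings, $O(\log^2N)$ permutations therefore match the accuracy of the standardized approximation with high probability.

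Table 1: Order of the mean absolute error for admissible clusterings.

| Cluster sizes | Order of $\varepsilon$ |
|---|---|
| Both regular, or one balanced (Theorem 5.3) | $\min\{\gamma,1/\gamma\}$ |
| Comparable, one balanced (Corollary 6.1a) | $1/\sqrt{k_Ak_B}+\sqrt{k_Ak_B}/N$ |
| Comparable, both with constant relative spread (Corollary 6.1b) | $1/\sqrt N+\sqrt{k_Ak_B}/N$ |
| Uniform partitions, with high probability (Corollary 6.2) | $1/\log N$ |

Our constants are not explicit, and the results concern the absolute error under random permutation rather than the relative error of extreme p-values. Outside the hypotheses of Theorem 5.3 the upper bound still holds, but the contributions to the skewness can cancel (see the end of Appendix A). We do not determine the order of the error there. It also remains open whether a third-moment correction, such as the next Gram–Charlier term mentioned in [11], achieves error $o(\gamma)$ uniformly as $\gamma\to0$.

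## Appendix

### A Variance and skewness

We use the classical expansion of permutation moments by index patterns [13, 14]. Write $Q=\frac12\sum_{u,v}M_{uv}H_{\sigma u,\sigma v}$, expand a product of factors $Q$ and $L$, and group the terms according to which indices coincide. A pattern with $j$ distinct indices contributes its sum over distinct indices for $A$, times the same sum for $B$, divided by $N(N-1)\cdots(N-j+1)$.

By inclusion–exclusion, a sum over distinct indices is a fixed integer combination of unrestricted sums for the same and coarser patterns. An unrestricted sum vanishes if it contains a diagonal entry of $M$ or an index that occurs only once.

*Proof of Proposition 3.1.* The functions $L$ and $Q$ are orthogonal, as they lie in different eigenspaces of $\Delta$. The expansion gives
$$\mathbb EL^2\asymp\frac{V_AV_B}N,\qquad \mathbb EQ^2\asymp\frac1{N^2}\sum_{u,v}M_{uv}^2\sum_{u,v}H_{uv}^2 .$$
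From the definition of $M$,
$$\sum_{u,v}M_{uv}^2=N\bar\alpha(1-p)-\frac{2NV_A}{N-2}.$$
For admissible $A$, we have $p\le\frac14$ and $V_A\le\bar\alpha\alpha_{\max}\le\bar\alpha(N-2)/4$. The last sum thus lies between $N\bar\alpha/4$ and $N\bar\alpha$, which proves the estimate for $s^2$.

Let $\mu_*=\alpha_{\max}\beta_{\max}/N$. The largest cluster alone gives $\bar\alpha\ge\alpha_{\max}^2/N$, so $\mu_*\le(\bar\alpha\bar\beta)^{1/2}\lesssim s$. Furthermore,
$$s^2\lesssim K\le(1+\mu_*)\bar\alpha\bar\beta,\qquad J\le4\mu_*V_AV_B/N .$$
These bounds give $1/s\lesssim\delta\lesssim1+1/s$. For $s\le1$ they also give $s^2\asymp\bar\alpha\bar\beta\asymp\lambda$, since $\lambda=N\bar\alpha\bar\beta/(2(N-1))$.

Finally, $K\ge\bar\alpha\bar\beta+(\bar\alpha\bar\beta)^2/N\ge(\bar\alpha\bar\beta)^{3/2}/\sqrt N$. From $J_A\ge\langle|\hat\alpha|^3\rangle\ge V_A^{3/2}$ we get $J\ge(V_AV_B/N)^{3/2}/\sqrt N$. Hence $\delta\gtrsim1/\sqrt N$. □

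*Proof of Proposition 3.2.* We estimate the terms of
$$s^3\gamma=\mathbb EQ^3+3\,\mathbb EQ^2L+3\,\mathbb EQL^2+\mathbb EL^3.$$
Put $r_u=\alpha_u/N\le\frac14$ and $\bar r=\langle r\rangle$. Then $g_u=r_u-\bar r/2+O((r_u+\bar r)/N)$.

*Step 1. The term $\mathbb EQ^3$.* The only unrestricted sums that survive are $S_A=\sum_{u,v}M_{uv}^3$ and $T_A=\operatorname{tr}(M^3)$. Since $g$ is constant on clusters,
$$\begin{aligned}S_A&=\sum_u\alpha_u(1-6g_u+12g_u^2)-\sum_{u\ne v}(g_u+g_v)^3\\&=N^2\big\langle r\,[\,1-6r+10r^2+\bar r(3-12r)+4\bar r^2\,]\big\rangle+O(\bar\alpha).\end{aligned}\tag{7}$$
Here we used that $(r_u+r_v-\bar r)^3$ has average $2\langle r^3\rangle-\bar r^3$ over all $u,v$. The square bracket is at least $1/10$ for $r\le\frac14$, so $S_A\asymp N\bar\alpha$.

For $T_A$, write $M=\Pi\tilde a\Pi$, where $\tilde a=(a_{uv})+2\operatorname{diag}(g)$ and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. On vectors that are constant on clusters, $\tilde a$ acts as multiplication by $y=\alpha+2g$. Expanding $\Pi$ gives
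$$\begin{aligned}T_A&=\operatorname{tr}(\tilde a^3)-3\langle y^3\rangle+3\langle y^2\rangle\langle y\rangle-\langle y\rangle^3\\&=N\langle\alpha(\alpha-1)\rangle-3\langle\alpha^3\rangle+3\langle\alpha^2\rangle\bar\alpha-\bar\alpha^3+O(\langle\alpha^2\rangle).\end{aligned}\tag{8}$$
The second line uses $\operatorname{tr}(\tilde a^3)=\sum_u[\alpha_u(\alpha_u-1)+6g_u\alpha_u+8g_u^3]$ and $|g_u|\lesssim(\alpha_u+\bar\alpha)/N$. Since $\alpha\le N/4$ and $\bar\alpha^2\le\langle\alpha^2\rangle$,
$$|T_A|\lesssim N\langle\alpha^2\rangle,\qquad T_A\ge\tfrac N4\langle\alpha(\alpha-1)\rangle-O(\langle\alpha^2\rangle).$$

In the expansion of $8\,\mathbb EQ^3$, four patterns with two indices have sum $S_A$, and eight patterns with three indices have sum $T_A$. The other patterns with at most two indices vanish, and the other patterns with three indices have sum $O(|S_A|)$. Patterns with more indices have sum $O(|S_A|+|T_A|)$. Therefore
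$$\mathbb EQ^3=\frac{S_AS_B}{2N^2}+\frac{T_AT_B}{N^3}+O(K/N).\tag{9}$$
We also have $\langle\alpha^2\rangle\langle\beta^2\rangle\le\langle\alpha(\alpha-1)\rangle\langle\beta(\beta-1)\rangle+N\bar\alpha\bar\beta$. Inserting the bounds on $S$ and $T$ into (9) gives $\mathbb EQ^3\ge c_1K$ for an absolute constant $c_1>0$ and large $N$.

*Step 2. The term $\mathbb EQ^2L$.* The only surviving sum is $Y_A=\sum_{u,v}\hat\alpha_uM_{uv}^2$. It arises from four patterns with two indices, so $\mathbb EQ^2L=(1+O(1/N))\,Y_AY_B/N^3$. Up to an additive term independent of $u$,
$$\sum_vM_{uv}^2=\hat\alpha_u-\frac{4\alpha_u\hat\alpha_u}{N-2}+\frac{(N-4)\hat\alpha_u^2}{(N-2)^2}.$$
Hence $Y_A=N\langle\hat\alpha^2(1-3r-\bar r)\rangle+O(V_A)$. The main term lies in $[0,NV_A]$, so $\mathbb EQ^2L\ge-O(K/N)$.

*Step 3. The remaining terms.* For $\mathbb EQL^2$, the surviving sum is
$$\sum_{u,v}\hat\alpha_uM_{uv}\hat\alpha_v=\sum_u(\alpha_u+2g_u)\hat\alpha_u^2=N\langle\alpha\hat\alpha^2\rangle+O(J_A),$$
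and it arises from two patterns with two indices. For $\mathbb EL^3$, the surviving sum is $N\langle\hat\alpha^3\rangle$. Consequently,
$$3\,\mathbb EQL^2+\mathbb EL^3=\Lambda+O(J/N),\qquad \Lambda=\frac{3\langle\alpha\hat\alpha^2\rangle\langle\beta\hat\beta^2\rangle+\langle\hat\alpha^3\rangle\langle\hat\beta^3\rangle}{N^2}.$$
The three steps give
$$s^3\gamma\ge c_1K+\Lambda-O((K+J)/N).$$
Since $\Lambda\ge-J$, the claim follows when $J\le c_0K$, with $c_0=c_1/2$.

Now let both clusterings be regular and $J>0$. Write $\langle\alpha\hat\alpha^2\rangle=(\frac13+\xi)\bar\alpha V_A$ and $\langle\beta\hat\beta^2\rangle=(\frac13+\zeta)\bar\beta V_B$ with $\xi,\zeta\ge0$. Then $\langle\hat\alpha^3\rangle=(\xi-\frac23)\bar\alpha V_A$ and $J_A=(\xi+\frac43)\bar\alpha V_A$, and likewise for $B$. Thus
$$\frac\Lambda J=\frac{4\xi\zeta+\frac13(\xi+\zeta)+\frac79}{\xi\zeta+\frac43(\xi+\zeta)+\frac{16}9}\ge\frac14,$$
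and again $s^3\gamma\gtrsim K+J$. □

Some limit on the largest cluster is needed in Proposition 3.2. Let $A$ consist of $N/2$ pairs and $B$ of two halves. Then $L=0$ and $K\asymp s^2\asymp N$. Formulas (7)–(9) hold for all cluster sizes and give $S_B=O(N)$, $T_A=O(1)$ and $\mathbb EQ^3=O(1)$. In this example $\gamma=O(N^{-3/2})$, whereas $\delta\asymp N^{-1/2}$.
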